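# Median Selection with Structural Information: The Price of Determinism Has Exponent 5/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many comparisons are needed to find the median of elements that are known to respect a given partial order. Without such information, randomization saves only a constant factor, and the same holds for sorting under any partial order. We show that selection behaves differently. There are partial orders on which a zero-error randomized algorithm finds the median with $R$ expected comparisons, while every deterministic algorithm needs $\tilde\Omega(R^{5/3})$. We also prove that the exponent is optimal: for every finite partial order and every rank, a randomized algorithm with $R\ge1$ comparisons yields a deterministic one with $\tilde O(R^{5/3})$. Both results count comparisons only. The separating orders are exponentially large, and in terms of their size $n$ the gap is a factor of at least $(\log n)^{2/3-o(1)}$.

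## 1 Introduction

The median-of-medians algorithm [Blum et al., 1973] shows that random pivots are not essential to selection. On unordered input, a deterministic algorithm comes within a constant factor of the best randomized one.

Often part of the order is known in advance, in the form of a directed acyclic graph (DAG). Fan and Kang [2025] adapt both QuickSelect and median-of-medians to this setting. They bound the expected cost of the randomized version by $O((\log n+w\log(n/w))\log n)$ on DAGs of width $w$, and they compare the two versions experimentally. Their work raises a question about each individual DAG: *can a deterministic algorithm always exploit the structure as well as a randomized one?*

We show that it cannot, and we determine the largest possible loss up to logarithmic factors. To our knowledge, no gap larger than a constant factor was known for any family of partial orders.

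### 1.1 Related Works

#### 1.1.1 Finding the Median without Side Information

- **Randomized algorithms.** The optimal expected cost is $1.5n+o(n)$ [Floyd and Rivest, 1975, Cunto and Munro, 1989].
- **Deterministic algorithms.** Bent and John [1985] proved a lower bound of $2n-o(n)$, which gives a constant-factor separation. A recent preprint of Qin and Sun [2026] places the cost between $2.32n$ and $2.8752n+O(1)$ for large odd $n$.

#### 1.1.2 Sorting, Searching and Selection with Structural Information

Deterministic algorithms meet the information-theoretic bound, up to a constant factor, for sorting under any partial order [Kahn and Saks, 1984] and for searching any partial order [Linial and Saks, 1985]. Randomness therefore gains at most a constant in those problems.

For selection, optimal deterministic algorithms are known for sorted lists, sorted matrices and heaps [Frederickson and Johnson, 1982, 1984, Frederickson, 1993]. The closest work to ours is that of Kaplan et al. [2019], who simplify and extend several of these algorithms. They note the lack of a general method for tight lower bounds on selection from a partial order.

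#### 1.1.3 Query Complexity and Derandomization

For total Boolean functions, the largest gap between deterministic and zero-error query complexity is quadratic up to logarithms. Ambainis et al. [2017] attain it with pointer functions, building on Göös et al. [2015]. We borrow from that work, and from cheat sheets [Aaronson et al., 2016], the idea of planting hints that can be checked once found. One of our hints is a Bloom filter [Bloom, 1970].

Our upper bound uses the sampling of Floyd and Rivest [1975], the union bound of Adleman [1978], and the parametric search of Megiddo [1983]. It also finds a good random choice with exponentially small error, an idea of Grossman and Moshkovitz [2015]. We implement that step by successive halving [Even-Dar et al., 2002, Karnin et al., 2013].

### 1.2 Our Results

Let $D(P,k)$ and $R(P,k)$ be the deterministic and the zero-error randomized comparison complexities of selecting rank $k$ under a known partial order $P$. Computation on $P$ itself is free.

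**Randomness Gives a Polynomial Saving.** Median-of-medians has no counterpart with constant overhead for general DAGs.

**Theorem 1 (Main Result 1).** *For every sufficiently large integer $r$ there is a poset $P_r$, of even size $n=2^{O(r^3\log r)}$, such that*
$$D(P_r,n/2)=\Omega(r^5)\qquad\text{and}\qquad R(P_r,n/2)=O(r^3\log^2 r).$$

**No Larger Exponent Is Possible.** The matching bound holds for all posets and ranks.

**Theorem 2 (Main Result 2).** *For every finite poset $P$ and every rank $k$, writing $R=R(P,k)$,*
$$D(P,k)=O\big((R+1)^{5/3}\log^7(R+2)\big).$$

In particular:

- The exponent remains $5/3$ if the randomized algorithm may err with probability $1/3$ (Lemma 4).
- The Kahn–Saks theorem has no analogue for selection, even if the information-theoretic bound is supplemented by the number of comparisons needed to certify the answer. Both quantities are at most $R$.

## 2 Preliminary

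### 2.1 Selection with a Known Partial Order

We write $<$ for the known partial order $P$. An *input* is a linear extension $\prec$ of $P$, and a comparison reveals the order of two elements. An element is *touched* once it has been compared.

A zero-error algorithm is a distribution on correct decision trees. Its cost is its largest expected number of comparisons on any input. The notations $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in their argument.

An *ideal* is a downward-closed set, and an *up-set* is the complement of an ideal. We write $\downarrow\! Y$ and $\uparrow\! Y$ for the ideal and the up-set generated by $Y$. We write $\max Y$ and $\min Y$ for its sets of maximal and minimal elements under $<$.

We use four standard facts.

- **(F1)** Between two nested ideals there is an ideal of every intermediate size.
- **(F2)** If a linear order on a subset of a poset respects the poset, it extends to a linear extension.
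- **(F3)** When a correct selection tree stops, $P$ and the answers determine how its output compares with every element [Kaplan et al., 2019, footnote 1].
- **(F4)** Any rank can be selected from $m$ sorted lists of length at most $\ell$ with $O(m\log(\ell+1))$ comparisons, deterministically [Frederickson and Johnson, 1982].

### 2.2 The Partition Problem

An *outcome* is an ideal of size $k$. The *partition problem* asks for the true outcome, that is, the first $k$ elements of the input. We call an instance *$\rho$-bounded* if:

- **(B1)** every outcome $I$ has $|\max I|\le\rho$ and $|\min(P\setminus I)|\le\rho$;
- **(B2)** some zero-error algorithm $\mathcal A$ solves the instance at cost at most $\rho$;
- **(B3)** there are at most $e^\rho$ outcomes.

It suffices to derandomize this symmetric problem.

**Lemma 3 (Reduction).** *For every $(P,k)$ there is an $O(R(P,k)+1)$-bounded partition instance whose deterministic complexity is at least $D(P,k)$.*

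Allowing errors changes only logarithmic factors.

**Lemma 4 (Bounded Error).** *If an algorithm selects rank $k$ with at most $q$ comparisons and error at most $1/3$ on every input, then $R(P,k)=O((q+1)\log^2(q+2))$.*

Both lemmas are proved in Appendix A.

## 3 A Partial Order on Which Randomness Helps

### 3.1 Construction

**High-Level Idea:** The poset encodes a search for a hidden path in a tree. The path crosses up to $r^2$ *hubs*, each with $r^3$ children, grouped into $r$ *stages*.

There are two kinds of hints. A *table* lets a randomized algorithm cross one hub with about $r^2$ comparisons. A *register* lets it cross a whole stage at about the same cost. A hint is guaranteed to be correct only if the path goes far enough to enforce it. Registers therefore handle all stages but the last, tables handle all remaining hubs but the last, and exhaustive search handles the last hub. Each of these three parts costs about $r^3$. A deterministic algorithm can be kept from profiting from either hint.

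Put $d=r^3$. Registers encode their hints using the following sets.

**Lemma 5 (Filter).** *There are sets $\Gamma(j,c)\subseteq[r^2]$ of size $O(\log r)$, for $j\in[r]$ and $c\in[d]$, such that every $s\subseteq[r^2]$ with $|s|\le\frac34r^2$ contains $\Gamma(j,c)$ for fewer than $r^2$ pairs $(j,c)$.*

**Tables and registers.** A *bit* consists of a 0-element and a 1-element. Its value in an input is given by whichever comes first, so one comparison reads it.

- A *table* is an antichain of $d$ cells, each made of $\lceil\log_2(d+1)\rceil$ bits.
- A *register* has $r^2$ rows of $r^2$ bits. All elements of a row lie below all elements of the next row.

We call tables and registers *pools*. A node $v$ of the tree may *fix* a pool, which means that it splits the pool into sets $\mathrm{In}(v)$ and $\mathrm{Out}(v)$. For other nodes these sets are empty.

**The tree.** Each hub has a stage $i\in[r]$ and a step $j\in[r]$. The root is a hub with $i=j=1$.

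1. Every hub owns a new table. If $j=1$, it also owns a new register, the register of its stage.
2. A hub has $d$ children, numbered $c\in[d]$. Child $c$ is the root of a balanced binary tree with one leaf $v$ for each set of $r$ cells. This $v$ fixes the hub's table: $\mathrm{In}(v)$ consists of the elements that spell $c$ in those cells and $0$ in all other cells.
3. If $j<r$, then $v$ is a hub of stage $i$ and step $j+1$.
4. If $j=r$, let $c_1,\dots,c_r$ be the children chosen during the stage. Then $v$ is the root of a balanced binary tree with one leaf $v'$ for each pair $(\theta,s)$ satisfying
$$\theta\in[r^2],\qquad \bigcup_{j\le r}\Gamma(j,c_j)\subseteq s\subseteq[r^2],\qquad |s|\le r^2/2 .$$
This $v'$ fixes the register: $\mathrm{In}(v')$ consists of the rows before $\theta$ and the elements that spell the indicator vector of $s$ in row $\theta$.
5. If $i<r$, then $v'$ is a hub of stage $i+1$ and step $1$. Otherwise it is a leaf of the whole tree.

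The tree has depth $O(r^3\log r)$ and $2^{O(r^3\log r)}$ nodes. Let $\Delta=O(r^5\log r)$ be the total size of the pools owned along a root-to-leaf path. Every node counts as its own ancestor and descendant.

**The poset.** Each non-root node $u$ has two chains $A_u,B_u$ of $2\Delta+1$ elements, with middle elements $a_u,b_u$. The order is generated by the chains, the rows of the registers, and the following relations between whole sets:

- **(P1)** $A_v<A_u$ and $B_u<B_v$ if $u$ is a proper ancestor of $v$;
- **(P2)** $A_u<B_v$ if neither node is an ancestor of the other;
- **(P3)** $B_u$ lies below the pools owned by $u$;
- **(P4)** $\mathrm{In}(v)<B_v$ and $A_v<\mathrm{Out}(v)$.

To see that these relations are acyclic, list the $A$-chains by decreasing depth. Then, for each depth in increasing order, list its $B$-chains followed by the pools owned at that depth. Every relation points forward in this list. Since each pool is contiguous in the list, no new relation arises inside a pool.

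Let $K=\sum_u|A_u|$. We study selection of rank $K$. To make this the median, $P_r$ has an extra chain below everything, with as many elements as all pools together. We ignore this chain from now on.

### 3.2 Algorithm

A node $u$ *passes* if $b_u\prec a_u$, and the root always passes. Testing a node costs one comparison. Lemma 6 will show that the passing nodes form a path from the root. We call its last node the *target*.

**Algorithm 1 (Randomized Descent).** Walk down from the root until no child passes. At a node that is not a hub, test all children. At hubs, proceed as follows. A row *endorses* $(j,c)$ if all its bits in $\Gamma(j,c)$ are 1, and its *density* is its fraction of ones.

1. On entering a stage, read $\Theta(\log r)$ random bits in each row of the register. Let $\mathcal R$ be the set of rows with sample density at most $5/8$.
2. Draw a *committee* of $\lceil3\log_2r\rceil$ independent uniform rows of $\mathcal R$, and read them completely. Ignore members of density above $3/4$. If $\mathcal R$ is empty, so is the committee.
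3. At the hub of step $j$, test each child $c$ such that some member endorses $(j,c)$. If one passes, move to it.
4. Otherwise a *miss* has occurred. Up to $d$ times, read a uniform cell of the hub's table and test the child it names, if any, stopping at the first success. If all attempts fail, test every child.
5. If step 4 found a passing child $c_j$, move to it. Delete from $\mathcal R$ the rows that do not endorse $(j,c_j)$, and replace the committee as in step 2.

### 3.3 Analysis

The chains are long enough that the pools cannot shift rank $K$ away from the target.

**Lemma 6 (From the Target to the Median).** *The passing nodes form a path from the root. If $v$ passes, then $\mathrm{In}(v)$ precedes $\mathrm{Out}(v)$. Given the target, rank $K$ can be selected with $O(r^3\log^2r)$ comparisons.*

When a whole random committee misses, most of the remaining rows are likely to be wrong too, and they are deleted together.

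**Lemma 7 (Randomized Cost).** *On every input, Algorithm 1 finds the target with $O(r^3\log^2r)$ expected comparisons.*

An adversary can show zeros in every table and ones in every register, and later place the hints where the algorithm has not looked.

**Lemma 8 (Deterministic Cost).** *Every deterministic algorithm for rank $K$ makes more than $r^2\lfloor d/16\rfloor$ comparisons on some input.*

Lemmas 5–8 are proved in Appendix B. Together they give Theorem 1.

## 4 Removing the Randomness

### 4.1 Motivation and Overview

Fix a $\rho$-bounded partition instance. Increasing $\rho$ by a constant factor, assume that $\rho=r^3$ for a sufficiently large integer $r$. Put
$$t=r^2,\qquad \eta=\frac1{8t}.$$

The *known order* is generated by $P$ and the answers so far. An outcome is *alive* if it is an ideal of the known order, or equivalently, if it is the outcome of an input consistent with the answers. A deterministic procedure behaves identically on all such inputs. Hence whatever it establishes about the true outcome holds for every alive outcome.

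We combine two kinds of progress. If some comparison kills an $\eta$ fraction of the outcomes whatever its answer, we make it. Otherwise we can guess answers to the next $t$ comparisons of $\mathcal A$ that suit most outcomes. We then confirm those answers for a constant fraction of all the trees of $\mathcal A$ at once.

Confirmation requires knowing roughly where rank $k$ falls among the elements examined, and this costs $\tilde O(t^2+\rho^2/t)$. There are $O(\rho/t)$ phases. The choice $t=\rho^{2/3}$ balances the two terms and gives $\tilde O(\rho^{5/3})$.

### 4.2 Theoretical Framework

The trees of $\mathcal A$ may examine exponentially many different elements. Our first tool classifies nearly all of them, by weight, from a few labels.

**Lemma 9 (Batch Classification).** *Let $\lambda$ be nonnegative weights on the elements, with total at most $\rho^2$. There is a deterministic procedure with $O(\log^2r)$ rounds and the following properties.*

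1. *In each round it makes $O(\rho\log r)$ comparisons, names $O(\rho\log^2r)$ elements, and receives an arbitrary label "in" or "out" for each.*
2. *Call $z$ decided if $z\le x$ for some $x$ labeled in, or $z\ge x$ for some $x$ labeled out. If at the end some alive outcome agrees with all labels, then the undecided elements have total weight at most $1/8$.*

Deciding exactly whether a pivot lies in the true outcome may be expensive. Among four consecutive ranges, however, one can be made negligible cheaply.

**Lemma 10 (Elimination).** *Suppose $q_1\prec q_2\prec q_3$ is known, and let $\omega$ be nonnegative weights on outcomes. Let $F_i$, for $0\le i\le3$, be the set of alive outcomes containing exactly $i$ of these pivots. With $O(r^4\log^4r)$ comparisons, a deterministic procedure reduces some $\omega(F_i)$ to at most $e^{-t}$ times its initial value.*

Let $\Pi$ be a set that has been sorted. A *level* is a class of alive outcomes having the same intersection with $\Pi$. This intersection is a prefix of $\Pi$. Repeated elimination leaves only three significant levels.

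**Lemma 11 (Localization).** *Let $|\Pi|\le r^5$, and let $F$ be a union of levels with total weight $W$. With $O(r^4\log^5r)$ comparisons, a deterministic procedure chooses at most three of these levels so that the other members of $F$ still alive have weight $O(\log r)\,e^{-t}W$.*

Lemmas 9–11 are proved in Appendix C.

### 4.3 Algorithm Description

We maintain a sorted set $\Pi$, initially empty. Every level carries a *script* $(U,V)$, also initially empty. Here $U$ is an ideal contained in every outcome of the level, and $V$ is an up-set disjoint from every such outcome. Each of $U$ and $V$ has a linear order respecting $P$.

A script answers any comparison involving $U\cup V$ as if $U$ came first and $V$ last, each in its own order. These answers need not agree with the real input. Run $\mathcal A$ on the script until it halts or asks a comparison that the script cannot answer. Let $T$ be the expected number of comparisons answered.

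For every $I$ in the level, some input with outcome $I$ agrees with the script: list $U$, then $I\setminus U$, then $P\setminus(I\cup V)$, then $V$. This has two consequences. First, $T\le\rho$. Second, if some tree of $\mathcal A$ halts on the script, the level contains only one outcome.

Give each outcome of the level the weight $\omega(I)=e^{-T}$. When $\Pi$ grows and a level splits, its pieces inherit its script.

**Algorithm 2 (One Phase).** Let $\Phi$ be the total alive weight at the start of the phase.

1. **Localize.** Apply Lemma 11 to all levels. Call the chosen levels *active*.

2. **Guess.** Treat each active level in turn. Call one of its outcomes *open* if it is alive and has not been *served* in this phase. While the open weight exceeds $e^{-t}\Phi$, let $\mu$ be the distribution on open outcomes proportional to $\omega$, and do the following.
   - If some $x,y$ have both $\mu(x\in I,y\notin I)\ge\eta$ and $\mu(y\in I,x\notin I)\ge\eta$, compare them.
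   - Otherwise record a *guess* $\sigma$. It is the input listing $U$, then the remaining elements outside $V$ by nonincreasing $\mu(x\in I)$, then $V$. Ties follow a fixed linear extension. Let $X_\sigma$ be the random list of the $t$ comparisons that $\mathcal A$ makes on $\sigma$ starting from the first one the script cannot answer (fewer if it halts). An outcome *objects* to a comparison if it contains the element that is later in $\sigma$ but not the earlier one. The guess serves every open outcome that objects to some comparison in $X_\sigma$ with probability at most $1/4$.

3. **Classify.** Let $\lambda(z)$ be the sum, over all guesses, of the probability that $z$ occurs in $X_\sigma$. Give each active level a copy of the procedure of Lemma 9 for $\lambda$. Carry out each round as follows.
   - Run the round in every active copy, and insert the named elements into $\Pi$ by binary search.
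   - Each piece of an active level inherits its copy and labels the named elements by membership in its own prefix of $\Pi$.
   - Apply Lemma 11 to these pieces to choose the next active levels.

4. **Advance.** For each active level containing an alive served outcome, take one such outcome and the guess $\sigma$ that served it. Add the elements decided in to $U$ and those decided out to $V$, and order both sets by $\sigma$.

   If some tree now halts on the script, check the level's only outcome $I$: find the last element of $\max I$ and the first element of $\min(P\setminus I)$, and compare them. This either confirms $I$, which we return, or kills it.

### 4.4 Complexity Analysis

In a phase, almost all of the weight is either killed or has its script advanced.

**Lemma 12 (Progress).** *Provided $|\Pi|\le r^5$ throughout, a phase makes $O(r^4\log^7r)$ comparisons and adds $O(r^3\log^4r)$ elements to $\Pi$. It either returns the true outcome or leaves total alive weight at most $e^{-t/3}\Phi$.*

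The proof is in Appendix C.

*Proof of Theorem 2.* The total weight starts at no more than $e^\rho$, by (B3). It never falls below $e^{-\rho}$, because the true outcome stays alive. During the first $6r+1$ phases we have $|\Pi|=O(r^4\log^4r)\le r^5$, so Lemma 12 applies. Since $(6r+1)t/3>2\rho$, one of these phases returns the answer. The total cost is $O(r^5\log^7r)=O(\rho^{5/3}\log^7\rho)$, and Lemma 3 completes the proof. $\square$

## Conclusion

For selection under a known partial order, the largest gap between deterministic and randomized comparison complexity is a $5/3$ power, up to logarithmic factors. Our derandomization produces a decision tree, and we make no claim that it can be computed efficiently. We also leave open the exact logarithmic factors and the largest value of $D/R$ as a function of $n$, which Theorem 1 shows to be at least $(\log n)^{2/3-o(1)}$ for infinitely many $n$.

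## A Proofs Deferred from Section 2

### A.1 Proof for Lemma 3

Put $C=R(P,k)+1$. Let $I$ be an ideal of size $k$, and run any correct tree on an input beginning with $I$. By (F3), each $x\in\max I$ other than the output is joined to the output by an increasing chain of relations and answers. This chain stays inside $I$, so its first link is a comparison in which $x$ is the smaller element. Hence $|\max I|\le C$. Dually, $|\min(P\setminus J)|\le C$ for every ideal $J$ of size $k-1$.

Form $\hat P$ by replacing each $x$ with a chain $x_0<x_1$, where $x_i<y_j$ whenever $x<y$. Consider the partition problem on $\hat P$ with rank $2k-1$. An input of $P$ gives an input of $\hat P$ in which the two copies of each element are adjacent. The element of rank $k$ is then the one with exactly one copy in the outcome. So the deterministic complexity of this instance is at least $D(P,k)$.

**(B1).** For an outcome $E$ of $\hat P$, let $E_i=\{x:x_i\in E\}$. Then $E_1\subseteq E_0$ are ideals of $P$, and $H=E_0\setminus E_1$ is an antichain. Its size is $2j-1$, where $j=k-|E_1|\ge1$.

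Adding any $j$ elements of $H$ to $E_1$ gives an ideal of size $k$. Its maximal elements include those $j$ elements and all of $(\max E_0)\setminus H$. Thus $|\max E|=|H|+|(\max E_0)\setminus H|\le3C$. The dual argument gives $|\min(\hat P\setminus E)|\le3C$.

**(B2).** Run the selection algorithm on the lower copies to get the set $I\subseteq P$ of their first $k$. Run it on the upper copies to get the set $J\subseteq P$ of their first $k-1$. The true outcome $E$ has $|E_0|\ge k$ and $|E_1|\le k-1$, so $I\subseteq E_0$ and $E_1\subseteq J$.

It follows that $E$ contains the lower copies of $I$ and the upper copies of $I\setminus\max I$, which are at least $2k-C$ elements. It also lies within the upper copies of $J$ and the lower copies of $J\cup\min(P\setminus J)$, which are at most $2k-2+C$ elements. Linear-time selection among the at most $2C$ remaining elements finds $E$.

**(B3).** If there are $N$ outcomes, choose one input for each. Every correct tree has average depth at least $\log_2N$ on these inputs. So (B2) gives $\log_2N=O(C)$. $\square$

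### A.2 Proof for Lemma 4

Fix an input with answer $x$. Call $z$ *critical* if it is incomparable with $x$ in $P$, and is either maximal among the elements preceding $x$ or minimal among those following $x$.

Moving a critical $z$ just across $x$ gives an input with answer $z$, and changes only comparisons involving $z$. So $z$ is touched with probability at least $1/3$, and there are at most $6q$ critical elements.

Run the algorithm $O(\log(q+2))$ times, and sort all elements that were touched or output. With probability at least $1/2$ these include $x$ and every critical element. In that case the relation of $x$ to every element is determined, which certifies the answer. Repeat until the answer is certified. $\square$

## B Proofs Deferred from Section 3

### B.1 Proof for Lemma 5

Let each $\Gamma(j,c)$ consist of $b=O(\log r)$ independent uniform positions, where $(3/4)^b\le1/(4r^4)$. There are $r^4$ pairs $(j,c)$. The probability that some admissible $s$ contains $r^2$ of the sets is at most
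$$2^{r^2}(r^4)^{r^2}(4r^4)^{-r^2}<1.\qquad\square$$

### B.2 Proof for Lemma 6

If $v$ passes and $u$ is a non-root proper ancestor of $v$, then $b_u\prec b_v\prec a_v\prec a_u$, so $u$ passes. If $u$ and $v$ both passed and neither were an ancestor of the other, (P2) would give the cycle $b_u\prec a_u\prec b_v\prec a_v\prec b_u$. So the passing nodes form a path. If $v$ passes, (P4) gives $\mathrm{In}(v)\prec b_v\prec a_v\prec\mathrm{Out}(v)$.

Let $z$ be the target. Call $x$ *low* if $x<B_z$, or $x<A_c$ for some child $c$ of $z$. Call $x$ *high* if $x>A_z$, or $x>B_c$ for some child $c$. (The root has no chains.) We claim that low elements have rank below $K$.

- Suppose $x<B_z$. Since $b_z\prec a_z$, the element $x$ precedes all of $B_z$ and $\Delta+1$ elements of $A_z$. It also precedes $A_u$ for every proper ancestor $u$ of $z$, and $B_u$ for every non-ancestor $u$.
- Suppose $x<A_c$. Since $a_c\prec b_c$, the element $x$ precedes all of $A_c$ and $\Delta+1$ elements of $B_c$. It also precedes $A_u$ for every proper ancestor $u$ of $c$, and $B_u$ for every non-ancestor $u$ of $c$.

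In both cases $x$ precedes at least $K+\Delta+1$ of the $2K$ chain elements. By (P3), it precedes every pool not owned by an ancestor of $z$. Its rank is therefore at most $(K-\Delta-1)+\Delta<K$. Symmetrically, a high element follows at least $K+\Delta+1$ chain elements, so its rank exceeds $K$.

Let $W$ consist of the chains of $z$ and of its children, together with the pools that are owned but not fixed on the path to $z$. There are at most one table and one register of this kind.

Every element outside $W$ is low or high. For chains this follows from (P1) and (P2). For pools owned off the path it then follows from (P3), and for fixed pools from (P4) and (P1). So we know which rank to select within $W$. The set $W$ splits into $O(r^3\log r)$ chains of length polynomial in $r$, and (F4) applies. $\square$

### B.3 Proof for Lemma 7

The algorithm moves only to passing nodes and stops only after all children have failed, so it finds the target. Nodes that are not hubs cost $O(r^3\log r)$ in total. Step 1 costs $O(r^2\log r)$ per stage.

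**Cost of a committee.** Reading it costs $O(r^2\log r)$. By Lemma 5, each member causes fewer than $r^2$ tests in step 3 during the whole stage. The deletion in step 5 costs $O(r^2\log r)$.

**Cost of step 4.** At every passing hub except the last, some passing node fixes the table. By Lemma 6, $r$ of its $d$ cells name the passing child. So step 4 has expected cost $O(r^2\log r)$ each time it is invoked there. At the last hub it costs at most $O(r^3\log r)$.

**Number of misses.** Every stage has at most $r$ misses. Consider a stage other than the last one entered. Some passing node fixes its register, so some row has density at most $1/2$ and endorses every $(j,c_j)$. By Hoeffding's inequality, with probability at least $1-1/r$, step 1 keeps this row and rejects all rows of density above $3/4$.

The children $c_j$ depend only on the input, and $\mathcal R$ is unchanged during the life of a committee. Call a committee *unlucky* if, for some $j$, at least half of $\mathcal R$ endorses $(j,c_j)$ but no drawn row does. This has probability at most $r\cdot r^{-3}$, and a stage has at most $r+1$ committees.

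Thus, with probability $1-O(1/r)$, every miss at least halves $\mathcal R$ and $\mathcal R$ never becomes empty. The stage then has at most $2\log_2r$ misses. Over all stages, the expected number of misses, and of committees, is $O(r\log r)$. The total expected cost is $O(r^3\log^2r)$. $\square$

### B.4 Proof for Lemma 8

**1. Standard inputs.** For a hub or leaf $u$, let $L_u$ consist of:

- $B_v$ and $\mathrm{In}(v)$ for all ancestors $v$ of $u$;
- $A_v$ for all other nodes $v$;
- the 0-elements of the table of $u$, if $u$ is a hub.

For a hub $u$, let $G_u$ be the register of its stage. Both $L_u$ and $L_u\cup G_u$ are ideals. Closure under (P1)–(P3), the row order, and $\mathrm{In}(v)<B_v$ is immediate. For $A_v<\mathrm{Out}(v)$, either $v$ is an ancestor and both sets avoid $\mathrm{Out}(v)$, or $A_v\subseteq L_u$.

Fix a *default order* on each register that goes row by row, with the 1-elements of a row before its 0-elements. For a hub $u$, an input is *$u$-standard* if it lists $L_u$, then $G_u$ in default order, then everything else.

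For a leaf $u$, the sets $L_u\setminus B_u$ and $L_u\cup A_u$ are ideals. An input is $u$-standard if it lists $L_u\setminus B_u$, then $A_u\cup B_u$, then everything else. Since
$$|L_u\setminus B_u|\le K-(2\Delta+1)+\Delta<K<|L_u\cup A_u|,$$
the element of rank $K$ in such an input lies in $A_u\cup B_u$.

In both cases, the standard inputs are the linear extensions of a partial order that refines $P$.

**2. The adversary.** The adversary starts at the root. On arrival at a hub $u$, it maintains two conditions:

- the answers so far agree with a $u$-standard input;
- no chain of a descendant of $u$, and no pool owned by a descendant of $u$, has been touched.

It answers the next $\lfloor d/16\rfloor$ comparisons according to that input, and moves on early if the algorithm stops. At most $d/8$ new elements are touched. So at least two children of $u$ have subtrees whose chains and owned pools are untouched. Choose such a child $c$ and $r$ untouched cells of the table. Let $v$ be the corresponding node that fixes the table, and let $X$ be the set of all touched elements.

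*Within a stage.* If the step of $u$ is less than $r$, move to the hub $v$. The sets $L_v$ and $L_u$ differ only in the subtree of $c$ and in the chosen cells, and $G_v=G_u$. So the three blocks have the same intersections with $X$. By (F2), the current order on $X$ extends to a $v$-standard input.

*At the end of a stage.* The register was untouched when the stage began, so at most $rd/8=r^4/8$ of its elements are touched. Some row $\theta$ therefore has at most $r^2/8$ touched bits. Let $s$ consist of these positions and all the sets $\Gamma(j,c_j)$. Then
$$|s|\le r^2/8+O(r\log r)\le r^2/2.$$
Move to the node $v'$ below $v$ that corresponds to $(\theta,s)$.

Every touched bit of row $\theta$ has value 1 under $s$. Hence $X\cap\mathrm{In}(v')$ is a prefix of $X\cap G_u$ in default order. Outside the register, $L_{v'}$ and $L_u$ agree on $X$, as before. So $X\cap L_{v'}$ is a prefix of the current order on $X$. The middle block for $v'$ is untouched, and (F2) gives a $v'$-standard input with the same order on $X$.

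**3. Conclusion.** After $r^2$ hubs the adversary reaches a leaf. At the last hub it has at least two choices of child. These give two inputs that agree with all answers and have different elements of rank $K$. So $r^2\lfloor d/16\rfloor$ comparisons do not suffice. $\square$

## C Proofs Deferred from Section 4

### C.1 Proof for Lemma 9

We give a routine with $O(\log r)$ rounds that decides at least a $1/224$ fraction of any given weight, provided some alive outcome agrees with the labels. Applying it $O(\log r)$ times to the weight still undecided proves the lemma. Normalize so that $\lambda(P)=1$.

A *plan* consists of an action and a test. The *action* is one round as in the lemma. The *test* is a random value in $[-1,1]$ computed from the membership of one random element in an outcome $I$. Its expectation is the plan's *score* on $I$.

A plan is *sound* if its action decides weight at least $1/224$ whenever some outcome with nonnegative score is alive afterwards and agrees with the labels. Put $\gamma=1/56$.

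**1. Every distribution $\mu$ on outcomes has a sound plan with mean score at least $\gamma$.**

Let $p_x=\mu(x\in I)$. Reversing the order and complementing the outcomes preserves (B1)–(B3). So we may assume that the elements with $p_x\ge1/2$ have weight at least $1/2$. Let
$$M=\{x:p_x\ge1/28\},$$
which is an ideal.

*Case 1: some $Y\subseteq M$ has $|Y|\le\rho$ and $\lambda(\downarrow\!Y)\ge1/4$.*

The action names $Y$. For each $z\in\ \downarrow\!Y$, fix $y(z)\in Y$ with $z\le y(z)$. The test draws $z\in\ \downarrow\!Y$ in proportion to $\lambda$ and returns $\mathbf 1[y(z)\in I]-1/56$. Its mean score is at least $1/28-1/56=\gamma$. A nonnegative score means that the action decides at least $1/56$ of the weight of $\downarrow\!Y$, so the plan is sound.

*Case 2: there is no such $Y$.*

First, $|M|<k$. Indeed, the mean of $\lambda(I\cap M)$ is at least $1/4$, so some outcome $I$ attains this value. If $|M|\ge k$, then (F1) gives an outcome between $I\cap M$ and $M$, and its maximal elements would satisfy Case 1.

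Put $P'=P\setminus M$ and $s=k-|M|$. If $E$ is an ideal of $P'$ of size $s$, then $M\cup E$ is an outcome. Taking $Y=M\cap\max(M\cup E)$ gives $M\subseteq\ \downarrow\!Y\ \cup\downarrow\!E$. Since $\lambda(M)\ge1/2$ and $\lambda(\downarrow\!Y)<1/4$, we obtain
$$\lambda(\downarrow\!E)\ge1/4\quad\text{for every ideal $E$ of $P'$ with }|E|\ge s.\tag{1}$$

There are a set $S\subseteq P'$ and an integer $1\le m\le24\rho$ such that
$$m\le|E\cap S|\le3m\quad\text{for every ideal $E$ of $P'$ of size }s.\tag{2}$$
If $s\le24\rho$, take $S=P'$ and $m=s$. Otherwise take $m=12\rho$ and sample each element with probability $2m/s$. By Chernoff's bound, each $E$ violates (2) with probability at most $2e^{-2\rho}$, and by (B3) there are at most $e^\rho$ of them.

*The action* finds and names the set $Z$ of the first $m$ elements of $S$ in the input. Let $E^*$ be the set of the first $s$ elements of $P'$. The true outcome has at least $s$ elements in $P'$, so it contains $E^*$. By (2), $Z\subseteq E^*$. Hence every outcome alive after the action contains $Z$.

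To find $Z$, keep the $P$-minimal elements of the unextracted part of $S$ in a binary heap, and extract $m$ times. Let $H$ be the content of the heap before some extraction, and let $B$ be the set of elements of $P'$ strictly below a member of $H$. All of $B\cap S$ has been extracted, so $|B\cap S|<m$, and (2) gives $|B|<s$.

Choose an ideal $E$ of $P'$ of size $s$ with $B\subseteq E\subseteq B\cup E^*$. Then
$$H\setminus E^*\subseteq\min\big(P\setminus(M\cup E)\big).$$
By (B1) and (2), $|H|\le\rho+3m$. So there are $O(\rho)$ heap operations, costing $O(\rho\log r)$ comparisons.

*The test* is built as follows. Call an $m$-subset $Z'$ of $S$ *poor* if $\lambda(\downarrow\!Z')<1/32$. Start with $G=\emptyset$. While some poor set has at least $m/2$ elements outside $G$, add that set to $G$.

After eight additions we would have $|G|\ge4m$ and $\lambda(\downarrow\!G)<1/4$. By (2) and (F1), the ideal $P'\cap\downarrow\!G$ would have more than $s$ elements, contradicting (1). So the process stops with $|G|\le7m$, and every poor set has more than $m/2$ elements in $G$.

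If $G$ is empty, there is no poor set, and the test returns $1$. Otherwise it draws a uniform $x\in G$ and returns $1/14-\mathbf 1[x\in I]$. As $G\cap M=\emptyset$, the mean score is at least $1/28$.

A nonnegative score gives $|I\cap G|\le m/2$. Then $Z\subseteq I$ is not poor, and the action decides weight at least $1/32$. So this plan is sound too.

**2. Finding a plan with nonnegative score.**

For fixed $\lambda$, only finitely many plans arise above. By the minimax theorem, some distribution on sound plans has expected score at least $\gamma$ on every outcome.

Let $L=2^h$ be the least power of two that is at least $16\rho/\gamma^2$. Put $\beta=\gamma/(2h)$ and $b=\lceil8/\beta^2\rceil$. Draw $L$ plans independently. In round $j=0,\dots,h-1$, run $2^jb$ fresh tests of each of the $L/2^j$ remaining plans, and keep the half with the highest averages. Each round names at most $Lb=O(\rho\log^2r)$ elements. In one further round, perform the action of the surviving plan.

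Fix an outcome $I$, and suppose the labels agree with it. By Hoeffding's inequality, the initial average score is at least $\gamma/2$, except with probability $e^{-L\gamma^2/8}\le e^{-2\rho}$.

In any round, condition on the remaining plans. Any fixed half of them receives $Lb/2$ independent tests. The average of these tests is within $\beta$ of that half's average score, except with probability $2e^{-Lb\beta^2/4}\le2e^{-2L}$. There are at most $2^L$ halves.

If all these estimates hold, the average score of the kept half is at least that of the discarded half minus $2\beta$. The average over the remaining plans then falls by at most $\beta$ per round. So the surviving plan has score at least $\gamma/2-h\beta=0$.

The failure probability for $I$ is at most $e^{-2\rho}+h2^{L+1}e^{-2L}<e^{-\rho}$. By (B3), some choice of all the random draws succeeds for every outcome. Fixing this choice makes the routine deterministic. $\square$

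### C.2 Proof for Lemma 10

**1. A decision algorithm.** There is a zero-error algorithm $\mathcal B$ that decides whether an unknown ideal $J$ has more than $k$ elements, using at most $3\rho$ expected membership queries.

It runs $\mathcal A$ on the input that lists $J$ and then $P\setminus J$, each according to a fixed linear extension. Each comparison costs two queries. The resulting outcome $I$ and the ideal $J$ are nested, so querying $\min(P\setminus I)$ decides the question.

**2. The simulation.** Let $J_i=\{x:x\preceq q_i\}$ in the real input. We maintain a disjoint ideal $U$ and up-set $V$, initially empty, such that
$$U\subseteq J_3,\qquad V\cap J_1=\emptyset .$$
Run $\mathcal B$, answering "in" on $U$ and "out" on $V$, until it halts or queries some other element. Let $T$ be the expected number of queries answered. These runs are initial parts of runs on the ideal $U$, so $T\le3\rho$.

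If some tree halts, its verdict is correct for the ideal $U\cup J_1$, which lies between $J_1$ and $J_3$. It therefore shows that $|J_1|\le k$ or that $|J_3|>k$. Then $F_0$ or $F_3$ is empty, and we are done. Until some $\omega(F_i)$ has fallen as required, repeat steps 3–5.

**3. Guessing.** Give a pair $(I_1,I_2)\in F_1\times F_2$ the weight $\omega(I_1)\omega(I_2)$. Let $W$ be the total weight of pairs at the start of this iteration. A pair is *open* if both members are alive and it has not been served in this iteration. While the open weight exceeds $e^{-r}W$, let $\mu$ be the normalized weight on open pairs.

If some $x$ has $\mu(x\in I_1)\ge\eta$ and $\mu(x\notin I_2)\ge\eta$, compare $x$ with $q_2$. The answer $x\prec q_2$ kills every $I_2$ that omits $x$. The other answer kills every $I_1$ that contains $x$.

Otherwise put $M_0=\{x:\mu(x\in I_1)\ge\eta\}$, and record the ideal
$$M=(M_0\cup U)\setminus V$$
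as a guess. Let $X_M$ be the random list of the $t$ queries that $\mathcal B$ makes on $M$ starting from its first query outside $U\cup V$ (fewer if it halts).

A pair *objects* to $x$ if $x\in(I_1\setminus M_0)\cup(M_0\setminus I_2)$. For each $x$, this has $\mu$-probability below $\eta$. The guess *serves* the open pairs that object to some member of $X_M$ with probability at most $1/4$. Since $t\eta=1/8$, Markov's inequality shows that it serves at least half of the open weight.

This step therefore uses $O(rt)$ comparisons and at most $2r$ guesses.

**4. Classification.** Put $\lambda(z)=\sum_M\Pr[z\in X_M]$, which has total at most $2rt\le\rho^2$. Run Lemma 9 once for $q=q_1$ and once for $q=q_3$, labeling $x$ in exactly when $x\preceq q$.

If $F_0$ or $F_3$ is now empty, stop. Otherwise take $I\in F_0$ and $I'\in F_3$. For either pivot, let $J=\{x:x\preceq q\}$. The sets $J\cap I'\subseteq J\cup I$ are ideals of the known order, of sizes at most $k$ and at least $k$ respectively. The first contains every element labeled in, because $q\in I'$. The second avoids every element labeled out, because $q\notin I$.

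By (F1), some alive outcome agrees with the labels, so the guarantee of Lemma 9 holds for both runs. Let $Z$ be the set of elements decided in both. Their order relative to $q_1$ and $q_3$ is known, and $\lambda(P\setminus Z)\le1/4$.

**5. Progress.** If no served pair has both members alive, then $\omega(F_1)\omega(F_2)\le e^{-r}W$.

Otherwise take such a pair and the guess $M$ that served it. Consider the ideal
$$J'=(M\cup J_1)\cap J_3 .$$
It contains $U\cup J_1$, avoids $V$, and lies within $J_3$. We know $J'\cap Z$. Add $\downarrow\!(J'\cap Z)$ to $U$ and $\uparrow\!(Z\setminus J')$ to $V$. This preserves the invariants.

We claim that $J'$ and $M$ agree on every $z\in Z$ to which the pair does not object. This is clear on the old $U\cup V$. Elsewhere $M$ agrees with $M_0$, and there are two cases.

- If $z\in M_0$, then $z\in I_2$. Since $I_2$ is alive and omits $q_3$, the known relation is $z\prec q_3$. So $z\in J'$.
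- If $z\notin M_0$, then $z\notin I_1$. Since $I_1$ is alive and contains $q_1$, the known relation is $z\succ q_1$. So $z\notin J'$.

With probability at least $1/2$, the list $X_M$ lies in $Z$ and draws no objection. Hence either some tree now halts, or $T$ has increased by at least $t/2$.

There can be at most $6\rho/t=6r$ such increases. After $2r$ iterations of the other kind, $\omega(F_1)\omega(F_2)$ has been multiplied by at most $e^{-2t}$, so one factor has been multiplied by at most $e^{-t}$. There are thus $O(r)$ iterations, each costing $O(r^3\log^4r)$ comparisons. $\square$

### C.3 Proof for Lemma 11

List the levels of $F$ by the length of their prefixes. While there are $\ell\ge4$ of them, split the list into consecutive parts numbered $0,1,2,3$, each with at least $\lfloor\ell/4\rfloor$ levels.

For $i=1,2,3$, let $q_i$ be the last element of the prefix of the first level in part $i$. Outcomes in part $i$ contain exactly $i$ of these pivots. Apply Lemma 10, giving weight zero to outcomes outside the list. Remove a part whose alive weight is now at most $e^{-t}W$.

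At most three levels remain after $O(\log r)$ removals. $\square$

### C.4 Proof for Lemma 12

**Guesses.** The marginals $\mu(x\in I)$ do not increase along a guess $\sigma$. So whenever $x$ is before $y$,
$$\mu(y\in I,x\notin I)\le\mu(x\in I,y\notin I).$$
A guess is recorded only when the smaller of these is below $\eta$ for all $x,y$. Thus each comparison draws an objection with $\mu$-probability below $\eta$. Since $t\eta=1/8$, Markov's inequality shows that each guess serves at least half of the open weight.

Each real comparison in step 2 kills at least an $\eta$ fraction of the open weight. So the step uses $O(t^2)$ comparisons and $O(t)$ guesses, and $\lambda(P)=O(t^2)\le\rho^2$.

**Cost.** The phase calls Lemma 11 $O(\log^2r)$ times, for a total of $O(r^4\log^7r)$ comparisons. This dominates step 2, the rounds of Lemma 9, the $O(\rho\log^4r)$ insertions into $\Pi$, and the checks in step 4, which cost $O(\rho)$ by (B1).

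**Scripts.** Consider a level advanced in step 4, with served outcome $I$ and guess $\sigma$. All outcomes of the level agree with the labels of its copy, so the enlarged $(U,V)$ is a valid script. Since $I$ is alive, Lemma 9 leaves undecided weight at most $1/8$.

The old $U$ is a prefix of $\sigma$ and the old $V$ is a suffix. So the new script preserves all answers of the old one.

With probability at least $1-1/8-1/4>1/2$, every element occurring in $X_\sigma$ is decided and $I$ objects to none of its comparisons. On decided elements, the new script lists the members of $I$ first and the others last, each in the order of $\sigma$. It can differ from $\sigma$ on such a comparison only if $I$ objects. So on this event it answers all of $X_\sigma$ as $\sigma$ does. Hence either $T$ increases by at least $t/2$, or some tree halts and the level's outcome is confirmed or killed.

**Weight.** Suppose the phase returns nothing. The outcomes left out by the calls to Lemma 11 have alive weight $O(\log^3r)\,e^{-t}\Phi$. Final active levels with no alive served outcome have total weight at most $3e^{-t}\Phi$. The advanced levels now have total weight at most $e^{-t/2}\Phi$. For large $r$, the sum is at most $e^{-t/3}\Phi$. $\square$
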